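# Risk Bounds for Normalized Infinitely Divisible Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian mixture models whose mixing distribution is a normalized infinitely divisible (ID) random measure with index $\sigma\in(0,1)$ and exponentially tempered jumps. The normalized generalized gamma and inverse-Gaussian processes are the standard examples. We first develop upper and lower deviation inequalities for ID random measures. From them we show that, for Gaussian location mixtures, the cumulative risk is given by a convex program with a Rényi penalty, and that the same program determines the posterior number of clusters. We then compute the rates for data from a finite mixture and find a phase transition in the variance of the base measure. Below the transition, the posterior contracts at the exact rate $n^{-1/(2+\sigma)}$ and has of order $n^{2\sigma/(2+\sigma)}$ clusters. These models therefore learn polynomially more slowly than Dirichlet process mixtures (Ghosal and van der Vaart, 2001).

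## 1 Introduction

A random measure is completely random if the masses of disjoint sets are independent. In the absence of fixed atoms such a measure is infinitely divisible (ID), and dividing it by its total mass gives a prior on probability distributions (Regazzini *et al.*, 2003). The Dirichlet process arises in this way. So do the normalized inverse-Gaussian and normalized generalized gamma processes (Lijoi *et al.*, 2005, 2007), which are widely used in its place for density estimation and clustering (Barrios *et al.*, 2013; Favaro and Teh, 2013). It is natural to ask what this replacement does to the learning process when the sample is large.

Let $\{f_\theta:\theta\in\Theta\}$ be a family of densities on $\mathbb R^d$, and write $f_Q=\int f_\theta\,Q(d\theta)$. Given a random probability measure $G$, the model is

$$\theta_i\mid G\overset{\text{i.i.d.}}{\sim}G,\qquad X_i\mid\theta_i\sim f_{\theta_i},\qquad 1\le i\le n. \tag{1}$$

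The number of clusters $K_n$ is the number of distinct values among $\theta_1,\dots,\theta_n$. Suppose that the data are in fact i.i.d. from $f_0=f_{G_0}$. Let $m_n$ be the marginal density of the sample under (1), and let $\hat f_i$ be the predictive density after $i$ observations. The cumulative risk is

$$L_n:=\sum_{i=0}^{n-1}\mathrm E_0\,\mathrm{KL}(f_0\|\hat f_i)=\mathrm E_0\ln\frac{\prod_{i=1}^n f_0(X_i)}{m_n(X_1,\dots,X_n)}. \tag{2}$$

We would like to know how $L_n$ grows, how fast the posterior of $f_G$ approaches $f_0$, and how many clusters the posterior has.

Much is known for the Dirichlet process. Ghosal and van der Vaart (2001) obtained the rate $n^{-1/2}$, up to logarithms, for Gaussian mixtures. Miller and Harrison (2014) proved that $K_n$ is inconsistent for the number of components under Dirichlet and Pitman–Yor priors. Yang *et al.* (2019) asked whether the posterior number of clusters of a Dirichlet process mixture grows at the prior rate, and Ascolani (2026) showed that its order is $\ln n$. Less is known for the other normalized ID priors. Scricciolo (2014) studied upper bounds in $L^p$ for inverse-Gaussian mixtures with a random bandwidth. Alamichel *et al.* (2022) extended the inconsistency of $K_n$ to Gibbs-type priors, which include the generalized gamma process. To our knowledge, neither the exact risk nor the posterior growth rate of $K_n$ was known for these priors.

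In this paper, we determine both for the tempered priors of Definition 2.3. The main conclusions are the following.

- For Gaussian location mixtures, $L_n$ equals the value of an explicit convex program, up to a factor $1+o(1)$ and a polylogarithmic term. When the penalty at its minimizer dominates that term, the minimizer also gives $K_n$ up to a factor $1+o(1)$.
- If $G_0$ is finitely supported and the base measure is $N(0,\beta I)$, then $L_n=n^{\sigma/(p+\sigma)+o(1)}$ and $K_n=n^{p\sigma/(p+\sigma)+o(1)}$, where $p=\min\{2,1+1/(\sigma\beta)\}$. Thus the risk is polynomial even for data from a single Gaussian, and $K_n$ does not follow its prior rate $n^\sigma$.
- For location–scale mixtures with a normal-inverse-Wishart base measure, the same formulas hold with $p=1$.

The usual prior-mass arguments do not give these results, because the small jumps of the random measure are very costly to suppress. We need bounds on that cost which match in the leading constant. The upper bound comes from the Lévy–Khintchine formula. The lower bound comes from a new inequality, which controls all nonnegative functions in a finite-dimensional space simultaneously.

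Section 2 describes the priors, and Section 3 states the deviation inequalities. The risk bounds appear in Section 4 and the resulting rates in Section 5. Section 6 contains the proofs, and Section 7 concludes.

## 2 Normalized Infinitely Divisible Measures

We collect here the facts that we need, and refer to (Kingman, 1993) for Poisson processes. Let $H$ be a non-atomic probability measure on a Borel subset $\Theta$ of a Euclidean space.

**Definition 2.1** *Let $\rho\ge0$ satisfy $\int_0^\infty\min\{s,1\}\rho(s)ds<\infty$ and $\int_0^\infty\rho(s)ds=\infty$. Let $\{(s_j,\vartheta_j)\}$ be a Poisson process with intensity $\rho(s)ds\,H(d\theta)$, and put*

$$\mu=\sum_j s_j\delta_{\vartheta_j},\qquad T=\mu(\Theta),\qquad G=\mu/T.$$

*We call $G$ the normalized ID measure with Lévy density $\rho$ and base measure $H$.*

The locations $\vartheta_j$ are i.i.d. from $H$ and independent of the sizes, so $\mathrm EG=H$. The law of $\mu$ is described by the Laplace exponent $\psi(u)=\int_0^\infty(1-e^{-us})\rho(s)ds$.

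**Theorem 2.2** *(Lévy–Khintchine) If $t\ge 0$ and $\psi(-t)>-\infty$, then for every measurable $v\ge-t$,*

$$\mathrm E\exp\Big\{-\int v\,d\mu\Big\}=\exp\Big\{-\int\psi(v)\,dH\Big\}. \tag{3}$$

**Definition 2.3** *Let $a,\tau>0$ and $0<\sigma<1$. The density $\rho$ is tempered with parameters $(a,\sigma,\tau)$ if it is continuous and positive, and*

$$\rho(s)\sim\frac{a\sigma}{\Gamma(1-\sigma)}s^{-1-\sigma}\quad(s\to0),\qquad \frac{\ln\rho(s)}{s}\to-\tau\quad(s\to\infty).$$

The generalized gamma process has $\rho(s)=\frac{a\sigma}{\Gamma(1-\sigma)}s^{-1-\sigma}e^{-\tau s}$, and the inverse-Gaussian process is the case $\sigma=1/2$. We assume throughout that $\rho$ is tempered. Then $\psi(-t)$ is finite for $t<\tau$, and

$$\psi(u)\sim au^\sigma,\qquad\psi'(u)\sim a\sigma u^{\sigma-1}\qquad(u\to\infty). \tag{4}$$

The symbols $\Pr$ and $\mathrm E$ refer to the model (1), while $\mathrm P_0$ and $\mathrm E_0$ refer to the true distribution. The posterior is $\Pi_n$. A statement holds *a posteriori* if its posterior probability tends to one in $\mathrm P_0$-probability. We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that $h^2\le\mathrm{KL}$ and $\|f-g\|_1\le2h$. The positive constants $c,C$ may depend on the prior and on $G_0$, and $c_\delta,C_\delta$ may also depend on $\delta$.

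## 3 Deviation Inequalities

Deviation inequalities for ID vectors, such as those of Houdré (2002), bound fluctuations around the mean by way of the Laplace transform. We use the same device for the ratio $\int g\,d\mu/T$, while keeping track of the denominator.

**Theorem 3.1** *For every $\delta\in(0,1)$, every measurable $g\ge0$ and all $0\le t_1<t_2\le\infty$,*

$$\mathrm E\Big[e^{-\int g\,dG}\,\mathbf 1\{t_1\le T\le t_2\}\Big]\le C_\delta\exp\Big\{-(1-\delta)\Big(\tau t_1+at_2^{-\sigma}\int g^\sigma dH\Big)\Big\}. \tag{5}$$

The two terms in (5) compete, and they balance at a single value of $T$. To describe it, define

$$\lambda(g)=\Big(a(\tau/\sigma)^\sigma\int g^\sigma dH\Big)^{\frac1{1+\sigma}},\qquad \kappa(\xi)=\inf_{x>0,\ |x-1|\ge\xi}\big(\sigma x+x^{-\sigma}\big)-1-\sigma .$$

Then $\kappa(0)=0$, and $\kappa(\xi)>0$ for $\xi>0$.

**Corollary 3.2** *Let $g\ge0$ and $0<\lambda=\lambda(g)<\infty$. For all $\xi\ge0$, $\delta>0$ and $z>0$,*

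$$\mathrm E\Big[e^{-\int g\,dG}\,\mathbf 1\Big\{\Big|\frac{\tau T}{\sigma\lambda}-1\Big|\ge\xi\Big\}\Big]\le C_{\delta,\xi}\,e^{-(1+\sigma+\kappa(\xi)-\delta)\lambda}, \tag{6}$$

$$\Pr\Big\{\int g\,dG\le z\Big\}\le C\exp\Big\{-cz^{-\sigma}\int g^\sigma dH\Big\}. \tag{7}$$

*The constants do not depend on $g$ or $z$.*

The next inequality goes in the opposite direction, and its bound does not depend on the intensity.

**Theorem 3.3** *Let $\nu=\sum_j s_j\delta_{\vartheta_j}$, where $\{(s_j,\vartheta_j)\}$ is any Poisson process on $(0,\infty)\times\Theta$ for which $m=\mathrm E\nu$ is a finite measure. Let $V$ be a linear space of bounded measurable functions with dimension at most $D$. For every $\delta>0$,*

$$\Pr\Big\{\int\phi\,d\nu\le(1+\delta)\int\phi\,dm\ \text{ for all }0\le\phi\in V\Big\}\ge\frac12e^{-2D^4/\delta^2}. \tag{8}$$

## 4 Risk Bounds for Normalized Infinitely Divisible Mixtures

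In this section $\Theta=\mathbb R^d$ and $f_\theta$ is the density of $N(\theta,I)$. We assume that $H$ has a Lebesgue density bounded below by $\exp\{-C(1+|\theta|)^b\}$ for some $b>0$, and that $\int e^{c|\theta|^2}dG_0<\infty$ for some $c>0$. Put $\Delta_n=(\ln n)^{8d+b}$.

**Definition 4.1** *For a finite measure $Q$, let $q$ be the density of its absolutely continuous part with respect to $H$. Define*

$$J(Q)=a\tau^\sigma\Big(\int q^{-\frac{\sigma}{1-\sigma}}dH\Big)^{1-\sigma},\qquad R_n=\inf_Q\big\{n\,\mathrm{KL}(f_0\|f_Q)+J(Q)\big\}, \tag{9}$$

*where the infimum is over probability measures.*

Equivalently, $J(Q)=a\tau^\sigma\exp\{\sigma D_{1/(1-\sigma)}(H\|Q)\}$, where $D_\alpha$ is the Rényi divergence. It plays the role that $\mathrm{KL}(H\|Q)$ plays in the large deviations of the Dirichlet process (Lynch and Sethuraman, 1987). The following two theorems are our main results.

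**Theorem 4.2** *The infimum in (9) is attained at a unique $Q_n$. Let $J_n=J(Q_n)$. For every $\delta>0$ and all large $n$,*

$$-\delta J_n-C_\delta\ \le\ L_n-R_n\ \le\ \delta J_n+C_\delta\Delta_n. \tag{10}$$

Since $J_n\le R_n$, it follows that $L_n/R_n\to1$ whenever $R_n/\Delta_n\to\infty$. The same program describes the posterior.

**Theorem 4.3** *(i) For every $M_n\to\infty$, a posteriori $h^2(f_G,f_0)\le M_n(R_n+\Delta_n)/n$.*

*(ii) If $J_n/\Delta_n\to\infty$, then for every $\delta>0$, a posteriori*

$$\Big|\frac{\tau T}{\sigma J_n}-1\Big|\le\delta\qquad\text{and}\qquad\Big|\frac{K_n}{k_n}-1\Big|\le\delta,\qquad\text{where }\ k_n=a\Big(\frac{\tau n}{\sigma J_n}\Big)^\sigma. \tag{11}$$

Part (ii) explains the mechanism. To fit the data, the posterior inflates the total mass $T$. This dilutes the small jumps, so fewer of them are occupied than under the prior.

## 5 Asymptotic Rates

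If $J(G_0)<\infty$, then $R_n\le J(G_0)$ and the risk is polylogarithmic. For $H=N(0,\beta I)$, this happens when $G_0=N(0,vI)$ with $v>\sigma\beta$. Compactly supported mixing distributions behave very differently.

**Theorem 5.1** *In the setting of Section 4, let $H=N(0,\beta I)$ and let $G_0$ have compact support. Put $p_*=1+1/(\sigma\beta)$ and $p=\min\{2,p_*\}$.*

*(i) We have $n^{\sigma/(p_*+\sigma)-o(1)}\le L_n\le n^{\sigma/(p+\sigma)+o(1)}$.*

*(ii) Suppose that $G_0$ has finite support or that $\sigma\beta\ge1$. Then $L_n=n^{\sigma/(p+\sigma)+o(1)}$, and for every $\delta>0$, a posteriori*

$$\Big|\frac{\ln h^2(f_G,f_0)}{\ln n}+\frac p{p+\sigma}\Big|\le\delta,\qquad\Big|\frac{\ln K_n}{\ln n}-\frac{p\sigma}{p+\sigma}\Big|\le\delta .$$

*(iii) Suppose that $G_0$ has finite support and $\sigma\beta<1$. Then $L_n\asymp n^{\sigma/(2+\sigma)}$, and (11) holds with $k_n\asymp n^{2\sigma/(2+\sigma)}$. For every $M_n\to\infty$, a posteriori both $h(f_G,f_0)$ and $\|f_G-f_0\|_1$ lie between $M_n^{-1}n^{-1/(2+\sigma)}$ and $M_nn^{-1/(2+\sigma)}$.*

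For example, take the inverse-Gaussian process with $\beta<2$ and data from a finite mixture. The risk has order $n^{1/5}$, the posterior contracts at rate $n^{-2/5}$, and there are of order $n^{2/5}$ clusters, against $n^{1/2}$ under the prior. By comparison, the Dirichlet process rate is $n^{-1/2}$ up to logarithms (Ghosal and van der Vaart, 2001).

As $\beta\to\infty$, the exponent $p$ decreases to one. The usual location–scale model attains this limit.

**Theorem 5.2** *Let $f_\theta$ be the Gaussian density whose mean and covariance form the parameter $\theta$, let $H$ be normal-inverse-Wishart, and let $G_0$ have finite support. Then $L_n=n^{\sigma/(1+\sigma)+o(1)}$, and for every $\delta>0$, a posteriori*

$$c\,n^{\frac\sigma{1+\sigma}}\le K_n\le n^{\frac{\sigma}{1+\sigma}+\delta}.$$

## 6 Proofs of Main Results

We prove the statements in the order in which they appeared. Write $r=\sigma/(1-\sigma)$ and $N_n=n^{\sigma/(1+\sigma)}$, so that $(n/N_n)^\sigma=N_n$.

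### 6.1 Proofs of the Deviation Inequalities

**Proof of Theorem 3.1.** Let $\tau'=(1-\delta)\tau$. The function $\psi$ is increasing and $\psi(-\tau')$ is finite, so (4) gives

$$\psi(u-\tau')\ge(1-\delta)au^\sigma-C_\delta\qquad(u\ge0). \tag{12}$$

The random variable in (5) is at most $\exp\{-\tau't_1-\int(g/t_2-\tau')d\mu\}$. Apply (3) and then (12). ■

**Proof of Corollary 3.2.** Let $x=\tau T/(\sigma\lambda)$. By (5), the event $x_1\le x\le x_2$ contributes at most

$$C_{\delta'}\exp\{-(1-\delta')\lambda(\sigma x_1+x_2^{-\sigma})\}$$

to the expectation. Cover $\{x>0:|x-1|\ge\xi\}$ by an interval $[0,x_2]$ with $x_2$ small, an interval $[x_1,\infty)$ with $x_1$ large, and finitely many short intervals that meet the set. These can be chosen, independently of $g$, so that each satisfies $\sigma x_1+x_2^{-\sigma}\ge1+\sigma+\kappa(\xi)-\delta/2$. Summing with $\delta'$ small proves (6).

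The event in (7) is $\{\int v\,d\mu\le0\}$ for $v=\frac\tau2(g/z-1)$. Apply Markov's inequality, (3), and (12) with $\delta=1/2$. ■

The next proof truncates the jumps according to their sensitivity, a notion used for sampling by Langberg and Schulman (2010).

**Proof of Theorem 3.3.** Functions in $V$ that vanish $m$-almost everywhere form a finite-dimensional space, and almost surely all of them have $\nu$-integral zero. We may therefore regard $V$ as a subspace of $L^1(m)$. By Auerbach's lemma it has a basis $(e_i)$ with $\|e_i\|=1$ in which the coefficients of each $\phi$ are at most $\|\phi\|$ in absolute value.

Let $S=\sum_i|e_i|$ and $\gamma=\delta^2/(2D^3)$. Call a point $(s,\theta)$ large if $sS(\theta)>\gamma$. The expected number of large points is at most $\gamma^{-1}\int S\,dm\le D/\gamma$. Hence there are none with probability at least $e^{-2D^4/\delta^2}$.

Let $\nu'$ be the measure formed by the remaining points. It is independent of the large points, and its mean $m'$ satisfies $m'\le m$. The variance of $\int e_i\,d\nu'$ is the integral of $s^2e_i^2$ against the intensity of these points, which is at most $\gamma\int|e_i|dm=\gamma$. By Chebyshev's inequality, with probability at least $1/2$ we have $|\int e_i\,d(\nu'-m')|\le\delta/D$ for all $i$. On the intersection of the two events, every $0\le\phi\in V$ satisfies

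$$\int\phi\,d\nu\le\int\phi\,dm'+\delta\|\phi\|\le(1+\delta)\int\phi\,dm.\qquad■$$

### 6.2 Proof of Theorem 4.2

We start with two elementary bounds, valid for both Gaussian models. For any event $\mathcal A$ concerning $\mu$, Jensen's inequality gives the resolvability bound (Barron, 1998)

$$L_n\le-\ln\Pr(\mathcal A)+n\,\mathrm E\big[\mathrm{KL}(f_0\|f_G)\mid\mathcal A\big]. \tag{13}$$

Next, $u-\ln(1+u)\le\min\{|u|,u^2\}$ for $u\ge-1/2$. Thus, for a density $f$ and $0\le w\le1/2$,

$$\mathrm{KL}\big(f_0\|(1-w)f_0+wf\big)\le\mathrm E_0\min\big\{w|f/f_0-1|,\ w^2|f/f_0-1|^2\big\}. \tag{14}$$

The right side is at most $2w$, and it is $o(w)$ as $w\to0$ by dominated convergence. Taking $Q=(1-w)G_0+wH$ and $w=MN_n/n$ in (9) gives $R_n\le o(N_n)+a\tau^\sigma M^{-\sigma}N_n$. Since $M$ is arbitrary,

$$J_n\le R_n=o(N_n), \tag{15}$$

where the existence of $Q_n$ is part of the next lemma. That lemma is a penalized form of the gradient condition for mixtures (Lindsay, 1983; Li, 1999).

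**Lemma 6.1** *The minimizer $Q_n$ exists and is unique. Put $f_*=f_{Q_n}$ and $\ell(\theta)=\mathrm E_0[f_\theta/f_*]$. There is $g\ge0$ with $\lambda(g)=J_n$ such that*

$$n(\ell-1)\le\sigma J_n-g\qquad H\text{-almost everywhere}. \tag{16}$$

**Proof.** By the reverse Minkowski inequality, $q\mapsto(\int q^{-r}dH)^{-1/r}$ is concave. The penalty $J$ is a multiple of its power $-\sigma$, so the objective in (9) is convex.

Take a minimizing sequence. Komlós' theorem (1967) states that a bounded sequence in $L^1(H)$ has a subsequence whose Cesàro means converge almost everywhere. By convexity we may thus assume that the densities converge almost everywhere to some $\tilde q$. Passing to a subsequence, we may also assume that the measures converge vaguely to a subprobability measure $Q$. The mixture densities then converge pointwise and are bounded by one. Fatou's lemma shows first that $Q\ge\tilde qH$, and then that the objective at $Q$ is at most $R_n$. The mass of $Q$ is one, since otherwise normalizing it would strictly lower the objective. Strict convexity of $-\ln$ determines $f_Q$, and $f_Q$ determines $Q$ by Fourier inversion.

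Now let $q$ be the density associated with $Q_n$, and put $I=\int q^{-r}dH$. For a probability measure $Q'=q'H$, differentiate the objective at $(Q_n+tQ')/(1+t)$ from the right at $t=0$. The penalty is homogeneous of degree $-\sigma$, and the difference quotients under the integrals converge monotonically. Minimality therefore gives

$$0\le n-n\int\ell\,dQ'+\sigma J_n-\frac{\sigma J_n}{I}\int q^{-r-1}dQ'.$$

Since $Q'$ is arbitrary, (16) holds with $g=\sigma J_nq^{-r-1}/I$. Finally $\sigma(r+1)=r$, so $\int g^\sigma dH=(\sigma J_n)^\sigma I^{1-\sigma}$. This gives $\lambda(g)^{1+\sigma}=J_n^{1+\sigma}$. ■

For the upper bound we use moment matching, as in (Ghosal and van der Vaart, 2001). Set

$$\eta=e^{-(\ln n)^2/2},\qquad k=\lceil34(\ln n)^2\rceil,\qquad B=\{|\theta|\le2\ln n\}.$$

Let $V$ consist of the functions that are polynomials of degree at most $2k$ on $B$ and constant off $B$. Its dimension is $D=O((\ln n)^{2d})$.

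**Lemma 6.2** *(i) For every $|x|\le\ln n$, some $\phi\in V$ satisfies $\sup_\theta|f_\theta(x)-\phi(\theta)|\le\eta$.*

*(ii) A linear functional on $V$ that is nonnegative on nonnegative functions has the form $\phi\mapsto\sum_{i=1}^Dw_i\phi(y_i)$, with $w_i\ge0$ and $|y_i|\le3\ln n$.*

**Proof.** (i) Off $B$ take $\phi=0$. On $B$ we have $z=|x-\theta|^2/2\le4.5(\ln n)^2$. The Taylor polynomial of $e^{-z}$ of degree $k-1$ has error at most $(ez/k)^k\le e^{-k}\le\eta$.

(ii) The evaluation functionals form a compact subset of the dual of $V$, and each takes the value one at the constant function $1$. The convex cone they generate is therefore closed. By separation it contains the given functional, and Carathéodory's theorem applies. All points off $B$ give the same evaluation, so one point of norm $3\ln n$ represents them. ■

**Lemma 6.3** *Let $\delta\in(0,1)$. For all large $n$ and every probability measure $Q$ with $J(Q)\le n$, the following event has prior probability at least $\exp\{-(1+10\delta)J(Q)-C_\delta\Delta_n\}$:*

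$$f_G(x)\ge f_Q(x)-\sqrt\eta\ \ \text{ for }|x|\le\ln n,\qquad-\ln f_G(x)\le C\big((\ln n)^2+|x|^2\big)\ \ \text{ for all }x. \tag{17}$$

**Proof.** Write $J=J(Q)$, $t=\sigma J/\tau$ and $t'=(1+\delta)^2t$. Jensen's inequality gives $J\ge a\tau^\sigma$, so $c\le t'\le Cn$. Let $\mathcal E$ be the set of measures $\nu$ such that $\int\phi\,d\nu\le t'\int\phi\,dQ$ for all $0\le\phi\in V$.

*Step 1: the probability that $\mu\in\mathcal E$.* By (4), there is $u_0$ such that for $u\ge u_0$,

$$\psi'(u)\le(1+\delta)a\sigma u^{\sigma-1},\qquad\psi(u)\le2au^\sigma,\qquad\psi(u)-u\psi'(u)\le(1-\sigma+\delta)au^\sigma.$$

Define $u(\theta)=\max\{u_0,(a\sigma/(tq(\theta)))^{1/(1-\sigma)}\}$. Substituting $t=\sigma J/\tau$ and (9) gives

$$\psi'(u)\le(1+\delta)tq,\qquad a\int u^\sigma dH\le J':=J+au_0^\sigma.$$

Let $\Pr_u$ have density $\exp\{-Y+\int\psi(u)dH\}$ with respect to the prior, where $Y=\int u\,d\mu$. By (3), under $\Pr_u$ the jumps form a Poisson process with intensity $e^{-su(\theta)}\rho(s)ds\,H(d\theta)$. Its mean measure is $\psi'(u)H\le(1+\delta)tQ$. Theorem 3.3 gives

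$$\Pr\nolimits_u\{\mu\in\mathcal E\}\ge\tfrac12e^{-2D^4/\delta^2}.$$

Under $\Pr_u$ the mean of $Y$ is $\bar Y=\int u\psi'(u)dH$. Its variance is at most $2\int\psi(u)dH\le4J'$, because $x^2e^{-x}\le2(1-e^{-x})$. The Laplace formula and the inequality $e^{-x}-1+x\le x^2/2$ for $x\ge 0$ give

$$\Pr\nolimits_u\{Y\le\bar Y-z\}\le\exp\{-\delta z+2\delta^2J'\}.$$

For $z=2\delta J'+(2D^4/\delta^2+2)/\delta$, this is at most $\frac14e^{-2D^4/\delta^2}$. Undoing the change of measure on $\{\mu\in\mathcal E,\ Y>\bar Y-z\}$, we obtain

$$\Pr\{\mu\in\mathcal E\}\ge\tfrac14\exp\Big\{-\frac{2D^4}{\delta^2}-z-\int\big(\psi(u)-u\psi'(u)\big)dH\Big\}\ge e^{-(1-\sigma+3\delta)J-C_\delta D^4}. \tag{18}$$

*Step 2: filling the deficit.* Split $\mu=\mu_1+\mu_2$ into independent parts, where $\mu_2$ has intensity $\eta\mathbf 1\{s\ge\eta\}\rho(s)ds\,H(d\theta)$. The total mass of this intensity is $O(\eta^{1-\sigma})$, hence at most one for large $n$. Since $\mu_1\le\mu$, the bound (18) also holds for $\mu_1$.

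Fix $\mu_1\in\mathcal E$. By Lemma 6.2(ii), there is a measure $\tilde\mu=\mu_1+\sum_{i=1}^Dw_i\delta_{y_i}$ that agrees with $t'Q$ on $V$. In particular its mass is $t'$. Put $w_0=0$ and $y_0=0$, and consider the cells

$$\{(s,\theta):\ w_i+\eta\le s\le w_i+2\eta,\ |\theta-y_i|\le\eta\},\qquad0\le i\le D.$$

Definition 2.3 implies $\rho(s)\ge c_\delta e^{-(1+\delta)\tau s}$ for all $s>0$. The intensity of $\mu_2$ therefore gives the $i$th cell a mass

$$b_i\ge\exp\{-(1+\delta)\tau w_i-C_\delta(\ln n)^{2+b}\}.$$

The probability that $\mu_2$ consists of exactly $D+1$ points, which can be assigned one to each cell, is at least

$$\frac{e^{-1}}{(D+1)!}\prod_{i=0}^Db_i\ge\exp\{-(1+\delta)^3\sigma J-C_\delta\Delta_n\}.$$

Multiplying by (18) gives the stated probability.

*Step 3: verification of (17).* On this event $T\le t'+2(D+1)\eta$. The map $\theta\mapsto f_\theta(x)$ is 1-Lipschitz, so Lemma 6.2(i) gives

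$$f_\mu(x)\ge f_{\tilde\mu}(x)-t'\eta\ge t'(f_Q(x)-3\eta)\qquad(|x|\le\ln n).$$

Since $f_Q\le1$, dividing by $T$ gives $f_G\ge f_Q-CD\eta\ge f_Q-\sqrt\eta$ on this ball. The point in the cell $i=0$ gives $f_G(x)\ge(\eta/T)(2\pi)^{-d/2}e^{-(|x|+1)^2/2}$ for all $x$. ■

**Proof of Theorem 4.2.** Let $W_n=m_n(X_1,\dots,X_n)/\prod_if_*(X_i)$. By (2),

$$L_n-R_n=-\mathrm E_0\ln W_n-J_n. \tag{19}$$

Since $\mathrm EG=H$, almost surely (16) holds $G$-almost everywhere. Using (6) with $\xi=0$, we get

$$\mathrm E_0W_n=\mathrm E\Big(\int\ell\,dG\Big)^n\le e^{\sigma J_n}\,\mathrm Ee^{-\int g\,dG}\le C_\delta e^{-(1-\delta)J_n}. \tag{20}$$

Jensen's inequality and (19) give the lower bound in (10).

For the upper bound, apply Lemma 6.3 to $Q=(1-1/n)Q_n+G_0/n$. By (15), for large $n$ we have $J(Q)\le(1-1/n)^{-\sigma}J_n\le J_n+1\le n$. Let

$$S=\{x:|x|\le\ln n,\ f_0(x)\ge\eta^{1/4}\}.$$

The tail assumption on $G_0$ gives $\mathrm P_0(S^c)\le e^{-c(\ln n)^2}$. Suppose that (17) holds. On $S$ we have $f_Q\ge\eta^{1/4}/n$, and hence $f_G\ge(1-1/n)^2f_*$. Off $S$ we have $\ln(f_*/f_G)\le C((\ln n)^2+|x|^2)$, which contributes $o(1/n)$ to the expectation by the Cauchy–Schwarz inequality. Therefore

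$$\mathrm{KL}(f_0\|f_G)\le\mathrm{KL}(f_0\|f_*)+5/n.$$

Now apply (13) and replace $\delta$ by $\delta/10$. ■

### 6.3 Proof of Theorem 4.3

The next two lemmas hold for any kernel. The first is the standard principle that very small prior mass remains negligible (Barron, 1998; Castillo, 2008). The second uses the Poisson embedding of the sample (Gnedin *et al.*, 2007; James *et al.*, 2009).

**Lemma 6.4** *Let $Z_n=m_n(X_1,\dots,X_n)/\prod_if_0(X_i)$, and suppose that $\omega_n/(1+L_n)\to\infty$. Then $\mathrm P_0\{Z_n<e^{-\omega_n/4}\}\to0$. Moreover, if $\mathcal B_n$ are events in the model (1) with $\Pr(\mathcal B_n)\le Ce^{-\omega_n}$, then $\Pi_n(\mathcal B_n)\to0$ in $\mathrm P_0$-probability.*

**Proof.** Since $\mathrm E_0Z_n\le1$ and $\mathrm E_0\ln Z_n=-L_n$, we have $\mathrm E_0(\ln Z_n)_-\le L_n+1$. Also $\mathrm E_0[Z_n\Pi_n(\mathcal B_n)]\le\Pr(\mathcal B_n)$. Both claims follow from Markov's inequality. ■

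**Lemma 6.5** *Let $0<\delta<1/2$ and $0<t_1<t_2$. Put $u_-=(1-\delta)n/t_2$ and $u_+=(1+\delta)n/t_1$. Then*

$$\Pr\Big\{t_1\le T\le t_2,\ K_n\notin\big[(1-\delta)\psi(u_-),(1+\delta)\psi(u_+)\big]\Big\}\le2e^{-c_\delta n}+2e^{-c_\delta\psi(u_-)}.$$

**Proof.** Given $\mu$, take a Poisson process on $(0,\infty)\times\Theta$ with intensity $du\,\mu(d\theta)$, and list its points $(U_i,\theta_i)$ in order of time. The $\theta_i$ are distributed as in (1), and $TU_n$ is a sum of $n$ independent standard exponential variables. Let $K(u)$ count the atoms of $\mu$ visited by time $u$, so that $K_n=K(U_n)$. By the marking theorem, the unconditional law of $K(u)$ is Poisson with mean $\psi(u)$.

If $t_1\le T\le t_2$ and $|TU_n-n|\le\delta n$, then $K(u_-)\le K_n\le K(u_+)$. Apply Chernoff bounds to $TU_n$, $K(u_-)$ and $K(u_+)$. ■

**Proof of Theorem 4.3.** (i) We use the likelihood-ratio argument of Wong and Shen (1995). By Lemma 6.2, on $\{|x|\le\ln n\}$ every $f_G$ is within $2\eta$ of a mixture with $D$ atoms in $\{|\theta|\le3\ln n\}$. Round the atoms and weights to a grid of mesh $\eta$. This divides the mixing distributions into $e^{O(\Delta_n)}$ classes, within each of which the densities differ by at most $\sqrt\eta$ on that ball.

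Let $\omega_n=M_n(R_n+\Delta_n)$, and call $G$ bad if $h^2(f_G,f_0)>\omega_n/n$. From each class that contains a bad element, choose one, say $G'$, and put $f^+=(f_{G'}+\sqrt\eta)\mathbf 1\{|x|\le\ln n\}$. Then $\int\sqrt{f^+f_0}\le1-\omega_n/(2n)+1/n$. Markov's inequality for the square root gives

$$\mathrm P_0\Big\{\prod_i\frac{f^+(X_i)}{f_0(X_i)}>e^{-\omega_n/2}\Big\}\le e^{1-\omega_n/4}.$$

With probability tending to one, all $|X_i|\le\ln n$ and none of these events occurs. Every bad $G$ then has likelihood ratio at most $e^{-\omega_n/2}$. By Theorem 4.2 and Lemma 6.4, also $Z_n\ge e^{-\omega_n/4}$ with probability tending to one. The bad set then has posterior mass at most $e^{-\omega_n/4}$.

(ii) Let $Y_n=\ln W_n+J_n$. By (19) and (10), $\mathrm E_0Y_n=o(J_n)$. By (20), $\mathrm E_0(Y_n)_+\le\ln(1+\mathrm E_0e^{Y_n})=o(J_n)$. Hence

$$\mathrm E_0|\ln W_n+J_n|=o(J_n). \tag{21}$$

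Fix $\xi\in(0,1/2)$, and let $\mathcal B_n=\{|\tau T/(\sigma J_n)-1|\ge\xi\}$. The computation in (20), with $\delta=\kappa(\xi)/2$ in (6), gives

$$\mathrm E_0[W_n\Pi_n(\mathcal B_n)]\le e^{\sigma J_n}\,\mathrm E\big[e^{-\int g\,dG}\mathbf 1_{\mathcal B_n}\big]\le C_\xi e^{-(1+\kappa(\xi)/2)J_n}.$$

Together with (21), this shows that $\Pi_n(\mathcal B_n)\to0$ in probability.

Now apply Lemma 6.5 with $\delta=\xi$, $t_1=(1-\xi)\sigma J_n/\tau$ and $t_2=(1+\xi)\sigma J_n/\tau$. By (4) and (15), $\psi(u_-)\ge c(n/J_n)^\sigma\ge N_n$ for large $n$, whereas $L_n=o(N_n)$. Lemma 6.4 shows that a posteriori $(1-\xi)\psi(u_-)\le K_n\le(1+\xi)\psi(u_+)$. Since $\xi$ is arbitrary, (4) yields (11). ■

### 6.4 Proofs of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.** Let $G_0$ be supported in $\{|\theta|\le M\}$.

*Upper bound on $R_n$.* Take $Q=(1-w)G_0+wN(0,vI)$ with $v>\sigma\beta$. The Gaussian integral defining $J(N(0,vI))$ converges, because $(r+1)/\beta>r/v$. Hence $J(Q)\le Cw^{-\sigma}$.

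Let $f$ be the density of $N(0,(1+v)I)$. Since $f_0(x)\ge ce^{-(|x|+M)^2/2}$, we have $\mathrm E_0(f/f_0)^{p'}<\infty$ for $1\le p'<1+1/v$. If also $p'\le2$, then (14) gives $\mathrm{KL}(f_0\|f_Q)\le Cw^{p'}$. Choosing $w=n^{-1/(p'+\sigma)}$ yields

$$R_n\le C_{p'}\,n^{\sigma/(p'+\sigma)}. \tag{22}$$

Every $p'\in[1,p)$ is allowed for a suitable $v$. If $\sigma\beta<1$, then $p'=2$ is allowed as well.

*Lower bounds.* Call a pair $(g,z)$, with $g\ge0$ bounded and $z>0$, admissible for $\varepsilon$ if $h(f_Q,f_0)\le\varepsilon$ implies $\int g\,dQ\le z$. Let $\Psi(\varepsilon)$ be the supremum of $z^{-\sigma}\int g^\sigma dH$ over admissible pairs. Hölder's inequality gives

$$\int g^\sigma dH\le\Big(\int g\,dQ\Big)^\sigma\Big(\int q^{-r}dH\Big)^{1-\sigma}$$

whenever $J(Q)<\infty$. So $h(f_Q,f_0)\le\varepsilon$ implies $J(Q)\ge a\tau^\sigma\Psi(\varepsilon)$. Combining this with $h^2(f_*,f_0)\le R_n/n$ and with (7), we get

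$$J_n\ge a\tau^\sigma\Psi\big(\sqrt{R_n/n}\big),\qquad\Pr\{h(f_G,f_0)\le\varepsilon\}\le Ce^{-c\Psi(\varepsilon)}. \tag{23}$$

We exhibit two admissible pairs. A superscript $(1)$ denotes the first coordinate.

First, let $t=M+2\sqrt{\ln(1/\varepsilon)}$, $A=\{x^{(1)}>t\}$ and $g(\theta)=\int_Af_\theta$. Then $\mathrm P_0(A)\le\varepsilon^2$, so $(g,4\varepsilon^2)$ is admissible by the triangle inequality in $L^2(A)$. Put $y=1/p_*$, for which $\sigma(1-y)^2+y^2/\beta=\sigma(1-y)$. Restricting the integral to $yt\le\theta^{(1)}\le yt+1$ gives

$$\int g^\sigma dH\ge\exp\Big\{-\frac{t^2}2\big(\sigma(1-y)+o(1)\big)\Big\}=\varepsilon^{2\sigma(1-y)+o(1)}.$$

Hence

$$\Psi(\varepsilon)\ge\varepsilon^{-2\sigma/p_*+o(1)}\qquad(\varepsilon\to0). \tag{24}$$

Second, suppose that $G_0$ has finitely many atoms $y_j$, and take $g(\theta)=\prod_j(1-\cos(\theta^{(1)}-y_j^{(1)}))$. This is a nonnegative trigonometric polynomial that vanishes at the atoms. Since $\int e^{i\omega x^{(1)}}f_\theta(x)dx=e^{-\omega^2/2}e^{i\omega\theta^{(1)}}$, there is a bounded function $\chi$ with $g(\theta)=\int \chi f_\theta$. Therefore

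$$\int g\,dQ=\int \chi(f_Q-f_0)\le C\|f_Q-f_0\|_1,\qquad\text{and so}\qquad\Psi(\varepsilon)\ge c\varepsilon^{-\sigma}. \tag{25}$$

*Conclusion.* By (23) and (24), $R_n\ge J_n\ge(n/R_n)^{\sigma/p_*-o(1)}$. Together with (22) and Theorem 4.2, this proves (i).

Under the assumptions of (ii), either (24) or (25) gives $\Psi(\varepsilon)\ge\varepsilon^{-2\sigma/p+o(1)}$. By (22) and (23), both $J_n$ and $R_n$ equal $n^{\sigma/(p+\sigma)+o(1)}$. Theorems 4.2 and 4.3 give the claims about $L_n$ and $K_n$, and the upper bound on $h$. For the lower bound on $h$, use (23) with $\varepsilon^2=n^{-p/(p+\sigma)-\delta}$ and apply Lemma 6.4.

Under the assumptions of (iii), the bounds (22), (23) and (25) give $J_n\asymp R_n\asymp n^{\sigma/(2+\sigma)}$. By (25) and (7), the event $\|f_G-f_0\|_1\le2M_n^{-1}n^{-1/(2+\sigma)}$ has prior probability at most $C\exp\{-cM_n^\sigma n^{\sigma/(2+\sigma)}\}$. Lemma 6.4 gives the two lower bounds, and Theorems 4.2 and 4.3 give the remaining claims. ■

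**Proof of Theorem 5.2.** Write $G_0=\sum_j\pi_j\delta_{y_j}$.

*Lower bound on $L_n$.* Let $A=\{x^{(1)}>\ln n\}$, and let $\mathcal F$ be the event that no observation lies in $A$. Then $\mathrm P_0(\mathcal F)\to1$. Put $g(\theta)=n\int_Af_\theta$, which is at least $n/2$ when the mean of $f_\theta$ lies in $A$. Under $H$ this mean has a Student distribution, so

$$\int g^\sigma dH\ge n^\sigma(\ln n)^{-C}. \tag{26}$$

By (6), $\Pr(\mathcal F)\le\mathrm Ee^{-\int g\,dG}\le Ce^{-\lambda(g)}$. The data processing inequality gives

$$L_n\ge-\mathrm P_0(\mathcal F)\ln\Pr(\mathcal F)-\ln2\ge N_n\,n^{-o(1)}.$$

*Upper bound on $L_n$.* We show that $L_n=o(N_n)$. Fix $\varepsilon>0$, and let $t=\varepsilon N_n$ and $z=t^{-(1-\sigma)/\sigma}$. Write $\mu=\mu_1+\mu_2$, where $\mu_2$ collects the jumps larger than one. Let $\mathcal A$ be the event that

- $\mu_1(\Theta)\le z$, and
- $\mu_2$ has exactly one jump for each $j$, with size in $[t\pi_j,t\pi_j(1+n^{-2})]$ and location within $n^{-2}$ of $y_j$.

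To bound the probability of the first condition, choose $u=Ct^{1/\sigma}$ so that $\psi'(u)\le z/2$, and split $\rho$ into $e^{-us}\rho$ and $(1-e^{-us})\rho$. The first part has total mass at most $z$ with probability at least $1/2$. The second part is empty with probability $e^{-\psi(u)}$. Thus the first condition has probability at least $e^{-Ct}$. The second condition is independent of it. For large $n$ it also has probability at least $e^{-Ct}$, because $\rho(s)\ge ce^{-2\tau s}$ and $H$ has a positive continuous density. Hence $\Pr(\mathcal A)\ge e^{-Ct}$, with $C$ independent of $\varepsilon$.

On $\mathcal A$, let $w=\mu_1(\Theta)/T\le t^{-1/\sigma}$ and $G'=\mu_1/\mu_1(\Theta)$. Then

$$f_G(x)\ge e^{-Cn^{-2}(1+|x|^2)}\big((1-w)f_0(x)+wf_{G'}(x)\big).$$

Given $\mathcal A$, the locations of $G'$ are still i.i.d. from $H$ and independent of the jump sizes. By convexity of $\mathrm{KL}$, (14), and dominated convergence under $H$,

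$$\mathrm E[\mathrm{KL}(f_0\|f_G)\mid\mathcal A]\le Cn^{-2}+o(t^{-1/\sigma}).$$

Since $nt^{-1/\sigma}=\varepsilon^{-1/\sigma}N_n$, (13) gives $L_n\le C\varepsilon N_n+o(N_n)$. Now let $\varepsilon\to0$.

*Number of clusters.* By (5), $\Pr\{T\ge N_n\}\le Ce^{-cN_n}$. By (5) and (26),

$$\Pr\big(\{T\le n^{-\delta}N_n\}\cap\mathcal F\big)\le C\exp\{-N_nn^{\sigma\delta-o(1)}\}.$$

Since $L_n=o(N_n)$ and $\mathrm P_0(\mathcal F)\to1$, Lemma 6.4 shows that a posteriori $n^{-\delta}N_n\le T\le N_n$. Apply Lemma 6.5 to this interval with tolerance $1/4$. Here $\psi(u_-)\asymp N_n$ and $\psi(u_+)\asymp n^{\sigma\delta}N_n$, so another application of Lemma 6.4 gives the stated range for $K_n$. ■

## 7 Conclusion

We have determined how Gaussian mixtures with a tempered normalized ID prior learn. Two deviation inequalities identify the prior cost of a mixing distribution as the exponential of a Rényi divergence. For location mixtures, this gives the risk and the number of clusters to first order whenever the optimal penalty dominates a polylogarithmic term. For data from a finite mixture, the risk is polynomial in the sample size, the number of clusters grows polynomially more slowly than under the prior, and both exponents change regime at $\sigma\beta=1$. For location–scale mixtures we obtained the exponents but not the constants. Untempered priors, such as the normalized stable process, are outside the scope of these results.
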